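# Norm Regularization: A Classification of Error Bounds and Their Necessity for Linear Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear convergence of first-order methods for regularized regression is usually proved by verifying an error bound condition, one regularizer at a time. We determine when this condition holds for an arbitrary norm. It holds for all data if and only if the unit ball curves quadratically away from each exposed face and each such face is a polytope. It holds for every design and almost every response if and only if the first of these two properties holds. For almost every design, it holds for every norm. We then prove a converse to the usual convergence analysis. For a tame (e.g., semialgebraic) convex problem whose solution set is a polytope, if the error bound fails, then the proximal gradient method attains the sublinear rate given by the best Hölderian error bound from an open set of starting points. Hence a tame norm gives linear convergence on all data exactly when it has both geometric properties. For the nuclear norm on $N\times N$ matrices, the slowest rate of the iterates is exactly $k^{-1/(2^N-2)}$.

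## 1. Introduction

Norm penalties are a standard way to impose structure on a regression estimate. The $\ell_1$-norm promotes sparsity, the $\ell_{1,p}$-norms $\sum_J\omega_J\|x_J\|_p$ promote sparsity of groups, and the nuclear norm promotes low rank. Each leads to a problem

$$\min_{x\in\mathbb R^n} F(x):=f(x)+P(x),\qquad f(x)=h(Ax), \tag{1}$$

where $A\in\mathbb R^{m\times n}$ is the design, $h$ is a smooth convex loss, and $P$ is a norm.

When $m<n$, the function $f$ is not strongly convex, yet first-order methods often converge linearly. The usual explanation is the error bound (EB) condition, which gives a linear rate for the proximal gradient (PG) method and for coordinate descent (Luo & Tseng, 1993; Tseng & Yun, 2009). It holds for all data when $P$ is polyhedral or is the Group-Lasso norm (Luo & Tseng, 1992; Tseng, 2010). Zhou, Zhang & So (2015) settled the $\ell_{1,p}$ family: the condition always holds for $p\in[1,2]\cup\{\infty\}$ and can fail for every other $p$. In the latter case they observed sublinear convergence numerically.

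Later work gave general sufficient conditions and treated spectral regularizers under strict complementarity (Zhou & So, 2017; Cui et al., 2017; Drusvyatskiy & Lewis, 2018). Zhou & So (2017) also found a counterexample for the nuclear norm. Lindstrom et al. (2021) obtained Hölderian bounds for the $\ell_{1,p}$-norms with $p>2$, and Li & Li (2026) studied primal-dual error bounds.

Two questions remain. First, which norms satisfy the EB condition for all data? Second, when the condition fails, is the algorithm slow, or has only the proof been lost? The converses known to us (Necoara et al., 2019; Garrigos et al., 2023) assume one contraction factor for a whole region. They leave open the possibility that each run converges linearly at its own rate.

We answer both questions. The first answer involves two properties of the unit ball: (C1) it curves at least quadratically away from each exposed face, and (C2) each exposed face is a polytope. Theorems 1–3 show that the EB condition holds as follows.

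| Type of norm | Every design, every response | Every design, almost every response | Almost every design | Examples |
|---|---|---|---|---|
| I: (C1) and (C2) | yes | yes | yes | $\ell_{1,p}$ with $p\le2$; $k$-support; Schatten-$p$ with $1<p\le2$ |
| II: (C1), not (C2) | no | yes | yes | nuclear; spectral |
| III: not (C1) | no | no | yes | $\ell_{1,p}$ and Schatten-$p$ with $2<p<\infty$ |

Sufficiency for Type I follows from the framework of Zhou & So (2017). To our knowledge, the necessity statements, and the generic statements for arbitrary norms, are new.

The second answer is Theorem 4. For every tame convex problem whose solution set is a polytope, it shows that the sublinear rates of Łojasiewicz type (Attouch & Bolte, 2009), taken with the best exponent, are attained. The counterexamples built in Theorem 1 have a point or a segment as solution set. Thus, among tame norms, Type I is exactly the class on which the PG method always converges linearly. Theorem 4 also gives the exact worst-case rate for the nuclear norm (Theorem 5).

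Throughout, $n\ge2$, $\|\cdot\|$ is the Euclidean or Frobenius norm, $d(x,\mathcal S)$ is the distance from $x$ to $\mathcal S$, and ri denotes relative interior. "Almost every" refers to Lebesgue measure. We write $a_k\asymp b_k$ if $a_k/b_k$ stays between two positive constants for large $k$.

## 2. Preliminaries

### 2.1. Basic Setup

**Assumption 1** *$P$ is a norm. The loss $h:\mathbb R^m\to\mathbb R$ is bounded below, has a Lipschitz continuous gradient, and is strongly convex on every compact convex set.*

The logistic loss qualifies. So does $h(y)=\frac12\|y-b\|^2$, in which case we call (1) a *least squares instance* with response $b$. Let $v^*$ and $\mathcal X$ be the optimal value and solution set of (1), and put

$$E(x):=F(x)-v^*,\qquad \rho(x):=d(x,\mathcal X).$$

Let $B^\circ$ be the unit ball of the dual norm. For $g\in B^\circ$, define

$$Q_g(x):=P(x)-\langle g,x\rangle,\qquad K_g:=\{x\mid Q_g(x)=0\}=\{x\mid g\in\partial P(x)\}.$$

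The function $Q_g$ is non-negative and sublinear. If $g$ is interior to $B^\circ$, then $K_g=\{0\}$. Otherwise $K_g$ is the cone over the face of the unit ball exposed by $g$.

The next proposition describes the instances of (1) in these terms. Its proof, like the others omitted from the main text, is in the supplementary material.

**Proposition 1** *(i) Under Assumption 1, $\mathcal X$ is non-empty, compact and convex. Take $\bar x\in\mathcal X$ and set $\bar y=A\bar x$, $\bar u=-\nabla h(\bar y)$, $\bar g=A^T\bar u$. Then $\bar g\in B^\circ$ and*

$$E(x)=\big[h(Ax)-h(\bar y)+\langle\bar u,Ax-\bar y\rangle\big]+Q_{\bar g}(x),\qquad \mathcal X=\{x\in K_{\bar g}\mid Ax=\bar y\}. \tag{2}$$

*In particular, $\bar y,\bar u,\bar g$ do not depend on $\bar x$.*

*(ii) If $g=A^Tu\in B^\circ$ and $z\in K_g$, then the least squares instance with $b=Az+u$ satisfies*

$$E(x)=\tfrac12\|A(x-z)\|^2+Q_g(x). \tag{3}$$

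### 2.2. Error Bound Condition

Let $R(x)=\mathrm{prox}_P(x-\nabla f(x))-x$, where $\mathrm{prox}_P(x)=\operatorname{argmin}_z\{P(z)+\frac12\|z-x\|^2\}$.

**Definition 1 (EB Condition)** *Problem (1) satisfies the EB condition if, for some $\kappa>0$, we have $\rho(x)\le\kappa\|R(x)\|$ on a neighborhood of $\mathcal X$.*

We use two known results. The first is Corollary 3.6 of (Drusvyatskiy & Lewis, 2018).

**Lemma 1** *Let $f$ be convex with Lipschitz continuous gradient, let $P$ be finite and convex, and let $\mathcal X$ be non-empty and compact. The EB condition holds if and only if $E\ge c\rho^2$ near $\mathcal X$ for some $c>0$.*

The second combines Hoffman's bound with Corollary 3 of (Bauschke et al., 1999).

**Lemma 2** *Let $K$ be closed and convex, and let $\mathcal S=\{x\in K\mid Ax=y\}\neq\emptyset$. If $K$ is polyhedral or $\mathcal S$ meets $\mathrm{ri}\,K$, then $d(x,\mathcal S)=O(\|Ax-y\|+d(x,K))$ on every bounded set.*

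### 2.3. Curvature and Faces of a Norm

**Definition 2** *We consider the following conditions on $P$.*

*(C1) For every $g\in B^\circ$ there is $\mu_g>0$ such that $\|x\|\,Q_g(x)\ge\mu_g\,d(x,K_g)^2$ for all $x$.*

*(C2) For every $g\in B^\circ$, the cone $K_g$ is polyhedral.*

*The norm has Type I if both hold, Type II if only (C1) holds, and Type III if (C1) fails.*

Both conditions are automatic at interior points $g$ of $B^\circ$. Condition (C1) is the homogeneous form of what Drusvyatskiy & Lewis (2018) call firm convexity. The following sufficient condition is essentially due to them and to Zhou & So (2017).

**Proposition 2** *Suppose that Assumption 1 and (C1) hold. If $K_{\bar g}$ is polyhedral or $\mathcal X$ meets $\mathrm{ri}\,K_{\bar g}$, then the EB condition holds.*

**Proof** On a bounded neighborhood of $\mathcal X$, (2), strong convexity and (C1) give $E(x)\ge c(\|Ax-\bar y\|^2+d(x,K_{\bar g})^2)$ for some $c>0$. Apply Lemmas 2 and 1. □

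## 3. A Necessary and Sufficient Condition for the EB Condition

Conditions (C1) and (C2) turn out to be two halves of a single property.

**Definition 3** *Let $g\in B^\circ$ and $z\in K_g$. A vector $w$ is* flat *at $(g,z)$ if $Q_g(z+t_jw_j)=o(t_j^2)$ for some positive $t_j\to0$ and some $w_j\to w$. It is* straight *at $(g,z)$ if $z+tw\in K_g$ for some $t>0$, or equivalently if $w\in K_g+\mathbb Rz$.*

The flat vectors form the kernel of the second subderivative of $P$. The straight vectors form the radial cone of $K_g$, which Fadili et al. (2024) use to study uniqueness of solutions. We also need a criterion for polyhedrality that goes back to Klee (1959).

**Lemma 3** *Let $K\subseteq\mathbb R^n$ be a closed convex cone. If $K+\mathbb Rz$ is closed for every $z\in K$, then $K$ is polyhedral.*

**Theorem 1** *For any norm $P$, the following are equivalent.*

*(a) The EB condition holds for every $A$ and every $h$ satisfying Assumption 1.*

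*(b) The EB condition holds for every least squares instance with $\dim\ker A=1$.*

*(c) For all $g\in B^\circ$ and $z\in K_g$, every flat vector at $(g,z)$ is straight.*

*(d) $P$ satisfies (C1) and (C2).*

**Proof** Proposition 2 gives (d)⇒(a), and (a)⇒(b) is immediate.

*(b)⇒(c).* Let $w$ be flat but not straight at $(g,z)$. If $z=0$, then $Q_g(w_j)=o(t_j)$, so $w\in K_g$ would be straight. Hence $z\ne0$ and $\langle g,z\rangle=P(z)>0$. For any $\beta\in\mathbb R$ and large $j$,

$$z+t_jw_j=(1+\beta t_j)\Big(z+\frac{t_j}{1+\beta t_j}(w_j-\beta z)\Big).$$

By homogeneity of $Q_g$, the vector $w-\beta z$ is flat, and it is not straight. Choosing $\beta$ suitably and rescaling, we may assume that $\langle g,w\rangle=0$ and $\|w\|=1$.

Take any $A$ with kernel $\mathbb Rw$. Then $g$ lies in the range of $A^T$, so Proposition 1(ii) provides a least squares instance satisfying (3). Its solution set is $K_g\cap(z+\mathbb Rw)$. Since $w$ is not straight, this set lies in $\{z-tw\mid t\ge0\}$. Therefore

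$$\rho(z+t_jw_j)\ge t_j\langle w_j,w\rangle=(1+o(1))t_j,$$

whereas

$$E(z+t_jw_j)=\tfrac12t_j^2\|Aw_j\|^2+o(t_j^2)=o(t_j^2).$$

By Lemma 1, (b) fails.

*(c)⇒(d).* Fix $g$ and write $K=K_g$, $Q=Q_g$. Let $z\in K$, and let $w_j\in K+\mathbb Rz$ converge to $w$. Choose positive $t_j\to0$ with $z+t_jw_j\in K$. Then $Q(z+t_jw_j)=0$, so $w$ is flat and hence straight. Thus $K+\mathbb Rz$ is closed, and Lemma 3 gives (C2).

Suppose that (C1) fails at $g$. Then there are unit vectors $x_j\notin K$ with

$$Q(x_j)=o(t_j^2),\qquad t_j:=d(x_j,K)\le1. \tag{4}$$

Every limit point of $\{x_j\}$ lies in $K$, so $t_j\to0$. Write $x_j=z_j+t_jw_j$, where $z_j$ is the projection of $x_j$ onto $K$. Since $K$ has finitely many faces, we may pass to a subsequence along which all $z_j$ lie in the relative interior of one face $G$ and $w_j\to w$. The normal cone of $K$ is constant on $\mathrm{ri}\,G$. Hence $w$ is a unit normal to $K$ at any fixed $z\in\mathrm{ri}\,G$, and so it is not straight there.

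On the other hand, $\|z_j\|\le1$, so there is $\lambda>0$ with $z-\lambda z_j\in G$ for all $j$. Sublinearity gives

$$Q(z+\lambda t_jw_j)\le Q(z-\lambda z_j)+\lambda Q(x_j)=o(t_j^2).$$

Thus $w$ is flat at $(g,z)$, which contradicts (c). □

## 4. EB Condition for Generic Data

By Theorem 1, every norm of Type II or III has a bad instance. We now determine how robust such instances are.

### 4.1. EB Condition Holds for Almost Every Response Exactly under (C1)

**Theorem 2** *If $P$ satisfies (C1), then for every $A$ and every $h$ satisfying Assumption 1, the problem with loss $h(\cdot-b)$ satisfies the EB condition for almost every $b\in\mathbb R^m$. If $P$ violates (C1), then there is a design with one row whose least squares instance violates the EB condition for every $b>1$.*

**Proof** Assume (C1), and let $D=\{u\mid A^Tu\in B^\circ\}$. The normal cone of $B^\circ$ at $g$ is $K_g$. Since $0\in\operatorname{int}B^\circ$, Theorems 23.9 and 6.6 of (Rockafellar, 1970) give

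$$N_D(u)=AK_{A^Tu},\qquad \mathrm{ri}\,N_D(u)=A(\mathrm{ri}\,K_{A^Tu}).$$

For the instance indexed by $b$, we therefore have $\bar y\in N_D(\bar u)$. By Proposition 2, the EB condition holds whenever $\bar y\in\mathrm{ri}\,N_D(\bar u)$.

Drusvyatskiy & Lewis (2011) proved that, for a proper convex function $\phi$ and almost every $w$, any minimizer $u$ of $\phi-\langle w,\cdot\rangle$ satisfies $w\in\mathrm{ri}\,\partial\phi(u)$. Apply this to $\frac12\|\cdot\|^2$ plus the indicator of $D$. Writing $\Pi$ for the projection onto $D$, we obtain a null set $Z$ such that

$$w-\Pi w\in\mathrm{ri}\,N_D(\Pi w)\quad\text{for all }w\notin Z.$$

Put $w(b)=\bar u+\bar y$, so that $\bar u=\Pi w(b)$ and $\bar y=w(b)-\Pi w(b)$. It remains to show that $\{b\mid w(b)\in Z\}$ is null.

Let $b,b'$ range over a bounded set, and use primes for quantities attached to $b'$. The vectors $\bar y,\bar y'$ stay bounded because $P(\bar x)\le h(-b)-\inf h$. Since $\bar u=-\nabla h(\bar y-b)$, strong convexity gives

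$$\|(\bar y-b)-(\bar y'-b')\|\le C\|\bar u-\bar u'\|.$$

Both $\Pi$ and $I-\Pi$ are non-expansive, so $\|b-b'\|\le(1+C)\|w(b)-w(b')\|$. Each bounded part of $\{b\mid w(b)\in Z\}$ is thus a Lipschitz image of a subset of $Z$, and is null.

Now let (C1) fail at $g$. Then $K_g\ne\{0\}$. Take $A=g^T$ and $b>1$, and choose $z\in K_g$ with $\langle g,z\rangle=b-1$. Proposition 1(ii) with $u=1$ gives

$$E(x)=\tfrac12(\langle g,x\rangle-b+1)^2+Q_g(x).$$

Take $x_j$ as in (4). The numbers $\langle g,x_j\rangle=P(x_j)-Q_g(x_j)$ eventually lie between two positive constants. For $x_j'=(b-1)x_j/\langle g,x_j\rangle$, we get $E(x_j')\to0$ and

$$E(x_j')=Q_g(x_j')=o(d(x_j',K_g)^2)=o(\rho(x_j')^2).$$

By Lemma 1, the EB condition fails. □

### 4.2. EB Condition Holds for Almost Every Design

Generic quadratic growth is usually obtained by adding a linear term to the objective; see (Drusvyatskiy et al., 2016). Problem (1) has no such term, and $F$ is not jointly convex in $(A,x)$. We show that a rescaled solution is nevertheless a monotone function of certain rank-one changes in $A$.

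**Theorem 3** *Let $P$ be any norm and let $h$ satisfy Assumption 1. For almost every $A\in\mathbb R^{m\times n}$, problem (1) has a unique solution and satisfies the EB condition.*

**Proof** Write $F_A$ for the objective and $V(A)$ for its minimum. All minimizers lie in the compact set $\{P\le h(0)-\inf h\}$, so $V$ is continuous. Call $A$ *good* if there are a point $\bar x$ and an integer $j\geq1$ such that

$$F_A(x)\ge F_A(\bar x)+\|x-\bar x\|^2/j\quad\text{whenever }\|x-\bar x\|\le1/j.$$

For fixed $j$ such matrices form a closed set, so the good matrices form a Borel set. By Lemma 1, it suffices to show that almost every $A$ is good.

If $h(0)=\inf h$, then $F_A(x)\ge F_A(0)+P(x)$ and every $A$ is good. Otherwise $V(A)>\inf h$ for all $A$, and the open sets $\{A\mid V(A)>h(a)\}$ with $a\in\mathbb Q^m\setminus\{0\}$ cover $\mathbb R^{m\times n}$. Fix such an $a$ and any matrix $A_0$. For $\theta\in\mathbb R^n$, let

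$$A_\theta=A_0+a\theta^T,\qquad F_\theta=F_{A_\theta},\qquad V_\theta=V(A_\theta).$$

By Fubini's theorem, it is enough to show that $A_\theta$ is good for almost every $\theta$ in the open set $U=\{\theta\mid V_\theta>h(a)\}$.

Let $x_\theta$ denote any minimizer of $F_\theta$. Put $u_\theta=-\nabla h(A_\theta x_\theta)$ and $\tau_\theta=\langle u_\theta,a\rangle$. Adding the subgradient inequalities for $h$ and $P$ gives

$$h(y)+P(x)\ge V_\theta+\langle u_\theta,A_\theta x-y\rangle\quad\text{for all }x,y.$$

The choice $(x,y)=(0,a)$ shows that $\tau_\theta\ge V_\theta-h(a)>0$ on $U$. The choice $y=A_{\theta'}x$ shows that

$$F_{\theta'}(x)\ge V_\theta+\tau_\theta\langle\theta-\theta',x\rangle.$$

Use the last inequality first with $\theta$ and $\theta'$ exchanged, and then as written with $x=x_{\theta'}$. This yields

$$F_\theta(x)\ \ge\ V_{\theta'}+\tau_{\theta'}\langle\theta'-\theta,x\rangle\ \ge\ V_\theta+\langle\theta'-\theta,\ \tau_{\theta'}x-\tau_\theta x_{\theta'}\rangle. \tag{5}$$

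Setting $x=x_\theta$ and dividing by $\tau_\theta\tau_{\theta'}$, we obtain

$$\Big\langle\theta'-\theta,\ \frac{x_{\theta'}}{\tau_{\theta'}}-\frac{x_\theta}{\tau_\theta}\Big\rangle\ge0\qquad(\theta,\theta'\in U).$$

Thus the set-valued mapping $\theta\mapsto x_\theta/\tau_\theta$ is monotone on $U$.

By a theorem of Mignot (1976), a maximal monotone mapping on $\mathbb R^n$ is single-valued and differentiable at almost every interior point of its domain. In particular, it is upper Lipschitz continuous there. Apply this to a maximal extension of our mapping. For almost every $\theta\in U$, there is $\ell>0$ such that

$$\|x_{\theta'}/\tau_{\theta'}-x_\theta/\tau_\theta\|\le\ell\|\theta'-\theta\|\quad\text{for all }\theta'\text{ near }\theta.$$

Given $x$ near $x_\theta$, choose $\theta'=\theta+(x-x_\theta)/(2\ell\tau_\theta)$. Then (5) gives

$$F_\theta(x)-V_\theta\ge\tau_{\theta'}\Big(\langle\theta'-\theta,x-x_\theta\rangle-\ell\tau_\theta\|\theta'-\theta\|^2\Big)=\frac{\tau_{\theta'}}{4\ell\tau_\theta}\|x-x_\theta\|^2.$$

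Since $\tau_{\theta'}\ge V_{\theta'}-h(a)$ is bounded away from zero near $\theta$, the matrix $A_\theta$ is good. □

## 5. Convergence Rates of the Proximal Gradient Method

In this section, $f$ may be any convex function with $L$-Lipschitz gradient and $P$ any finite convex function, provided that $\mathcal X$ is non-empty and compact. A *run* of the PG method is a sequence

$$x^{k+1}=\mathrm{prox}_{\alpha_kP}\big(x^k-\alpha_k\nabla f(x^k)\big),\qquad \inf_k\alpha_k>0,\quad \alpha_k\le1/L.$$

Let $s(x)=d(0,\partial F(x))$. We abbreviate $E(x^k),\rho(x^k),s(x^k)$ to $E_k,\rho_k,s_k$, and put $\Delta_k=x^{k+1}-x^k$.

### 5.1. Upper Bounds

The following facts are known; see (Teboulle & Vaisbourd, 2023) for inequalities like (6), and (Attouch & Bolte, 2009; Garrigos et al., 2023) for the rates. The exact constants in (6) will be essential.

**Lemma 4** *Every run satisfies*

$$E_k-E_{k+1}\ \ge\ \frac{\|\Delta_k\|^2}{2\alpha_k}+\frac{\alpha_k}{2}s_{k+1}^2\ \ge\ \|\Delta_k\|\,s_{k+1}. \tag{6}$$

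*The sequence $\rho_k$ is non-increasing, and $x^k\to x^\infty\in\mathcal X$ with $\|x^k-x^\infty\|\le2\rho_k$. Suppose that $E\ge c\rho^r$ near $\mathcal X$, where $c>0$. If $r=2$, then $E_k$ and $\rho_k$ converge linearly to zero. If $r>2$, then $\rho_k=O(k^{-1/(r-2)})$ and $E_k=O(k^{-r/(r-2)})$.*

### 5.2. EB Condition Is Necessary for Linear Convergence

"Definable" will refer to the o-minimal structure $\mathbb R_{\rm an}^{\mathbb R}$. A function on $\mathbb R^n$ is *tame* if its restriction to every ball is definable. Semialgebraic functions, real-analytic functions, all $\ell_p$- and Schatten norms, and sums of these are tame. We use the following facts (Miller, 1994; van den Dries & Miller, 1996).

- **(T1)** Objects obtained from definable ones by first-order formulas are definable. A definable family of non-empty sets has a definable selection.
- **(T2)** A definable $\varphi:(0,\epsilon)\to\mathbb R$ is $C^1$ and monotone near $0$. Either it vanishes near $0$, or $\varphi(t)\sim ct^a$ for some $c\ne0$ and $a\in\mathbb R$.
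- **(T3)** If such a $\varphi$ is bounded, then it has a limit at $0$ and $t\varphi'(t)\to0$.

If $F$ is tame, then (T1) and (T2) provide $c>0$ and $r$ such that

$$\min\{E(x)\mid\rho(x)=t\}\sim ct^r\qquad(t\downarrow0). \tag{7}$$

We call $r$ the *growth exponent* of $F$. By Lemma 1, the EB condition holds if and only if $r\le2$.

Convexity alone gives $s\rho\ge E$. Where $F$ grows most slowly, the constant $1$ improves to almost $r$.

**Lemma 5** *Let $F$ be tame, let $\mathcal X$ be a polytope, and let $c,r$ be as in (7). There are $\eta,t_0\in(0,1]$ such that*

$$s(x)\rho(x)\ge\big(r-\rho(x)^\eta\big)E(x)$$

*whenever $0<\rho(x)\le t_0$ and $E(x)\le8c\rho(x)^r$.*

We use this lemma to keep $E/\rho^r$ bounded along a run. Quotients of this kind were used for continuous gradient flows of analytic functions by Kurdyka et al. (2000).

**Theorem 4** *Let $F$ be tame and let $\mathcal X$ be a polytope (for instance, a point). Suppose that the EB condition fails, so that $r>2$. Then there is a non-empty open set $W$ such that every run starting in $W$ satisfies*

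$$d(x^k,\mathcal X)\asymp k^{-1/(r-2)},\qquad F(x^k)-v^*\asymp k^{-r/(r-2)}. \tag{8}$$

*Consequently, for tame $F$ with $\mathcal X$ a polytope, the EB condition holds if and only if every run converges linearly, at a rate that may depend on the run.*

**Proof** The upper bounds come from Lemma 4. For the lower bounds, take $\eta,t_0$ from Lemma 5, decreasing $\eta$ so that $\eta\le r/2-1$. Put $M=\sqrt{8c/L}$, and choose $t_1\in(0,t_0]$ with

$$Mt_1^\eta\le1-2^{-1/r},\qquad 2(1+r^2M)\,t_1^\eta/\eta\le\log2. \tag{9}$$

By (7), the open set

$$W=\{x\mid0<\rho(x)<t_1,\ E(x)<2c\rho(x)^r\}$$

is non-empty. Let $x^0\in W$ and $\lambda_k=E_k/\rho_k^r$. We claim that $\rho_k>0$ and $\lambda_k\le4c$ for all $k$.

Assume this for the indices $0,\dots,k$, and let $j\le k$. By (6), $\|\Delta_j\|^2\le2E_j/L\le M^2\rho_j^r$. Hence

$$0\le\rho_j-\rho_{j+1}\le\|\Delta_j\|\le M\rho_j^{1+\eta}.$$

By (9), $\rho_{j+1}\ge2^{-1/r}\rho_j\ge\rho_j/2>0$. It follows that $\lambda_{j+1}\le2\lambda_j\le8c$, so Lemma 5 applies at $x^{j+1}$. Set

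$$\sigma_j:=\frac{\rho_j-\rho_{j+1}}{\rho_{j+1}}\le\frac{2(\rho_j-\rho_{j+1})}{\rho_j}\le2M\rho_j^\eta.$$

Combining (6) with Lemma 5 gives

$$E_j\ge E_{j+1}+(\rho_j-\rho_{j+1})s_{j+1}\ge E_{j+1}\big(1+(r-\rho_j^\eta)\sigma_j\big).$$

Since $t-t^2/2\le\log(1+t)\le t$ for $t\ge0$, the terms $r\sigma_j$ cancel in the following estimate:

$$\begin{aligned}
\log\frac{\lambda_{j+1}}{\lambda_j}
&\le r\log(1+\sigma_j)-\log\big(1+(r-\rho_j^\eta)\sigma_j\big)\\
&\le\sigma_j\big(\rho_j^\eta+r^2\sigma_j/2\big)\\
&\le2(1+r^2M)\,\rho_j^{\eta-1}(\rho_j-\rho_{j+1})\\
&\le2(1+r^2M)\int_{\rho_{j+1}}^{\rho_j}t^{\eta-1}\,dt.
\end{aligned}$$

Summing over $j\le k$ and using (9), we get $\lambda_{k+1}\le2\lambda_0<4c$. This proves the claim.

Now let $k$ be so large that $2\rho_k\le\rho_0$, and let $j<k$ be the last index with $\rho_j\ge2\rho_k$. Then $\rho_j\le2\rho_{j+1}<4\rho_k$. By the Cauchy–Schwarz inequality and (6),

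$$\rho_k^2\le(\rho_j-\rho_k)^2\le k\sum_{i=j}^{k-1}\|\Delta_i\|^2\le\frac{2k}{L}E_j\le kM^2(4\rho_k)^r.$$

Thus $\rho_k\ge(4^rM^2k)^{-1/(r-2)}$. The lower bound on $E_k$ follows from (7). The final assertion follows from (8) and Lemmas 1 and 4. □

**Corollary 1** *Let $P$ be a tame norm. If $P$ has Type I, then every run converges linearly on every instance satisfying Assumption 1. Otherwise, there are a least squares instance, a number $r>2$, and a non-empty open set of starting points from which every run satisfies (8).*

**Proof** The first statement follows from Theorem 1 and Lemmas 1 and 4. If $P$ is not of Type I, then Theorem 1 gives a least squares instance with $\dim\ker A=1$ that violates the EB condition. By (2), its solution set is a point or a segment. Apply Theorem 4. □

Neither hypothesis of Theorem 4 can be dropped. In the next two examples, $f=0$ and $L=1$.

**Example 1 (tame, but $\mathcal X$ is not a polytope).** On $\mathbb R^2$, let

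$$P(x)=\max\Big\{0,\ x_1-1,\ \max_{\|z\|=1}\|z-e_1\|^4(\langle z,x\rangle-1)\Big\}.$$

Then $\mathcal X$ is the unit disc. At $x=(1,t)$ with $t>0$, a unit vector $z$ with $\langle z,x\rangle\ge1$ satisfies $\|z-e_1\|\le2t$. Hence $P(x)\le16t^4\rho(x)=O(\rho(x)^3)$ as $t\downarrow0$, and the EB condition fails.

Nevertheless, every run reaches $\mathcal X$ in finitely many steps. Otherwise its limit $z$ would be a unit vector, and $\|x^k-z\|\le2\rho_k$ would give $\langle z,x^k\rangle-1\ge\rho_k-2\rho_k^2$. Since $P\ge\kappa_z(\langle z,\cdot\rangle-1)$ for some $\kappa_z>0$, we would have $s_k\ge E_k/\rho_k\ge\kappa_z/2$ for all large $k$. This contradicts (6).

**Example 2 (unique solution, but not tame).** Let $t_j=2^{-2^j}$ for $j\ge2$, and consider the univariate function $P(x)=\int_0^{|x|}q(t)\,dt$. Here $q(t)=t_j$ on $[t_j,jt_j]$ and $q(t)=t$ elsewhere. Since $P(jt_j)\le jt_j^2$, the EB condition fails. A run has $|x^k|\in[t_j,jt_j]$ for only $O(j)$ indices $k$, and each step landing outside these intervals contracts by a fixed factor. It therefore reaches accuracy $t$ in $O(\log(1/t))$ steps.

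## 6. Applications to Specific Norms

### 6.1. Group-Sparse Norms

**Proposition 3** *The $\ell_p$-norms and Schatten-$p$ norms with $p\in(1,2]$ have Type I. If $P$ and $P'$ have Type I, then so do the following norms:*

*(i) $(x,x')\mapsto P(x)+P'(x')$;*

*(ii) $x\mapsto P(Bx)$, for $B$ injective;*

*(iii) $x\mapsto\min\{P(w)\mid Bw=x\}$, for $B$ surjective.*

Starting from the absolute value, these operations give all polyhedral norms. They also give the $\ell_{1,p}$-norms with $p\in[1,2]\cup\{\infty\}$, their overlapping and latent versions, and the $k$-support norm (Argyriou et al., 2012).

If $p\in(2,\infty)$ and some group $J$ contains two indices $i\ne j$, then the $\ell_{1,p}$-norm has Type III. Indeed, $g=\omega_Je_i$ gives $K_g=\mathbb R_+e_i$ and $Q_g(e_i+te_j)=O(|t|^p)$.

The example of Zhou et al. (2015) is $F(x)=\frac12(x_1-2)^2+\|x\|_p$ on $\mathbb R^2$. Near its unique solution $(1,0)$, the gap $E$ is comparable to $(x_1-1)^2+|x_2|^p$. So (8) holds with $r=p$, which explains the sublinear convergence they observed.

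### 6.2. Schatten Norms

**Proposition 4** *On $\mathbb R^{N\times N}$, the nuclear norm has Type II for $N\ge2$, and the spectral norm has Type II for $N\ge3$. For $N\geq2$ and $p\in(2,\infty)$, the Schatten-$p$ norm has Type III.*

By Theorem 2, the PG method for nuclear norm regularized least squares converges linearly for every fixed design and almost every response. This includes every matrix completion pattern. For exceptional responses it can be extremely slow.

**Theorem 5** *Let $P$ be the nuclear norm on $\mathbb R^{N\times N}$, with $N\ge2$. Under Assumption 1, every run satisfies*

$$d(x^k,\mathcal X)=O\big(k^{-1/(2^N-2)}\big),\qquad F(x^k)-v^*=O\big(k^{-2^N/(2^N-2)}\big).$$

*There is a least squares instance with $N$ measurements on which both orders are attained by every run from a non-empty open set.*

The proof uses the error bound and the extremal chain of constraints of Sturm (2000). For alternating projections, Drusvyatskiy et al. (2017) derived analogous upper bounds, and Ochiai et al. (2024) proved attainment for $3\times3$ matrices.

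**Proof** We first show that $E\ge c\rho^{2^N}$ near $\mathcal X$. If $K_{\bar g}=\{0\}$, this follows from Proposition 2. Otherwise, $K_{\bar g}$ is linearly isometric to the positive semidefinite cone $\mathbb S_+^l$ for some $1\le l\le N$ (see Section 7.6).

Sturm's bound states that if an affine space $\mathcal L$ of symmetric matrices meets $\mathbb S^l_+$, then

$$d(S,\mathcal L\cap\mathbb S^l_+)=O\big(d(S,\mathcal L)^{2^{1-l}}\big)$$

for $S$ in bounded subsets of $\mathbb S^l_+$. Let $X$ be near $\mathcal X$, and let $X'$ be its projection onto $K_{\bar g}$. By (2) and (C1), both $\|X-X'\|$ and $\|AX'-\bar y\|$ are $O(E(X)^{1/2})$. Applying Sturm's bound to $X'$ gives $\rho(X)=O(E(X)^{2^{-N}})$. The upper bounds now follow from Lemma 4.

For attainment, take

$$f(X)=\tfrac12\Big[(\operatorname{tr}X-2)^2+\sum_{i=2}^{N-1}(X_{ii}-X_{1,i+1})^2+X_{NN}^2\Big].$$

Then

$$F(X)-\tfrac32=\tfrac12\Big[(\operatorname{tr}X-1)^2+\sum_{i=2}^{N-1}(X_{ii}-X_{1,i+1})^2+X_{NN}^2\Big]+Q_I(X),$$

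and $K_I=\mathbb S^N_+$. Suppose that the right side vanishes. Then $X\succeq0$ and $X_{NN}=0$, so the last row and column vanish. The equations $X_{ii}=X_{1,i+1}$ eliminate rows and columns $N-1,\dots,2$ in turn. Thus $\mathcal X=\{e_1e_1^T\}$.

Let $v_1=1$ and $v_i=t^{2^{i-2}}$ for $2\le i\le N$, and put $X(t)=vv^T/\|v\|^2$. Only the term $X_{NN}^2$ is non-zero at $X(t)$, so $E(X(t))\le\frac12t^{2^N}$. Meanwhile, $\rho(X(t))\ge t/\|v\|^2$. Together with the first part, this shows that the growth exponent is exactly $2^N$. Apply Theorem 4. □

## 7. Supplementary Material

### 7.1. Proof of Proposition 1

The function $F$ is continuous, convex and coercive, which gives the stated properties of $\mathcal X$. Optimality of $\bar x$ means that $\bar g\in\partial P(\bar x)$. Hence $\bar g\in B^\circ$ and

$$P(x)-P(\bar x)=Q_{\bar g}(x)+\langle\bar u,Ax-\bar y\rangle.$$

Adding $h(Ax)-h(\bar y)$ proves the formula for $E$. The bracket in (2) is non-negative, and by strict convexity it vanishes only when $Ax=\bar y$. This gives the formula for $\mathcal X$. In (ii), we have $-\nabla f(z)=g\in\partial P(z)$. So $z$ is optimal, and (3) is a special case of (2). □

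### 7.2. Proof of Lemma 3

We use induction on the ambient dimension, the case of dimension one being trivial. Let $z\in K\setminus\{0\}$, and let $\pi$ be the orthogonal projection onto $z^\perp$. The cone $\pi K=(K+\mathbb Rz)\cap z^\perp$ is closed. For $y\in K$, we have $K+\mathbb Rz+\mathbb Ry=K+\mathbb R(z+y)$. Therefore

$$\pi K+\mathbb R\,\pi y=(K+\mathbb R(z+y))\cap z^\perp$$

is closed as well. By induction, $\pi K$ is polyhedral, and hence so is $K+\mathbb Rz$.

Let $C=[-1,1]^n$. Each vertex of the polytope $T=(K+\mathbb Rz)\cap C$ is a feasible direction of $K$ at $z$. So for small $t>0$, the set $K\cap(z+tC)=z+tT$ is a polytope. By compactness, finitely many such polytopes cover the unit vectors of $K$. Their vertices generate $K$. □

### 7.3. Proof of Lemma 4

Let $w=\nabla f(x^{k+1})-\nabla f(x^k)$ and $\xi=w-\Delta_k/\alpha_k$. The optimality condition of the proximal step gives $\xi-\nabla f(x^{k+1})\in\partial P(x^{k+1})$, so $\xi\in\partial F(x^{k+1})$. Convexity and smoothness of $f$ give

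$$f(x^k)\ge f(x^{k+1})-\langle\nabla f(x^{k+1}),\Delta_k\rangle+\frac{\|w\|^2}{2L}.$$

Adding the subgradient inequality for $P$ and using $\alpha_k\le1/L$, we obtain

$$E_k-E_{k+1}\ge-\langle\xi,\Delta_k\rangle+\frac{\alpha_k}2\Big\|\xi+\frac{\Delta_k}{\alpha_k}\Big\|^2=\frac{\alpha_k}{2}\|\xi\|^2+\frac{\|\Delta_k\|^2}{2\alpha_k}.$$

This proves (6).

Each PG map is non-expansive and fixes every point of $\mathcal X$. Hence $\rho_k$ is non-increasing, and $\|x^l-x^k\|\le2\rho_k$ for $l\ge k$. By (6), $s_k\to0$, so $E_k\le s_k\rho_0\to0$ and $\rho_k\to0$. The statements about $x^\infty$ follow.

By compactness, the growth inequality extends to $\{\rho\le\rho_0\}$ with a smaller constant. Together with $s\rho\ge E$ and (6), it gives

$$E_k-E_{k+1}\ge c_1E_{k+1}^{1+\beta},\qquad \beta=1-2/r,$$

for some $c_1>0$. For $r=2$, this is linear convergence. For $r>2$, at most $1+O(\epsilon^{-\beta})$ of the values $E_k$ lie in $(\epsilon/2,\epsilon]$. Summing over dyadic intervals shows that $O(\epsilon^{-\beta})$ values exceed $\epsilon$, so $E_k=O(k^{-1/\beta})$. In both cases, $\rho_k=O(E_k^{1/r})$. □

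### 7.4. Proof of Lemma 5

For small $t>0$, define

$$\mu(t)=\min\{\,t\,s(x)/E(x)\mid\rho(x)=t,\ E(x)\le8ct^r\,\}.$$

The feasible set is compact, and it is non-empty by (7). The minimum is attained because $s$ is lower semicontinuous. It suffices to prove that $\liminf_{t\downarrow0}\mu(t)\ge r$. Indeed, the definable function $\max\{r-\mu(t),0\}$ then tends to zero, and (T2) bounds it by $t^\eta$ near $0$ for some $\eta\in(0,1]$.

By (T1), there is a definable curve $x(t)$ of minimizers. Write $x(t)=z(t)+t\,w(t)$, where $z(t)$ is the projection of $x(t)$ onto $\mathcal X$ and $\|w(t)\|=1$. The functions $z(t)$, $w(t)$ and $E(x(t))/t^r$ are bounded and definable, and the last is bounded away from zero. By (T3),

$$t\dot z\to0,\qquad t\dot w\to0,\qquad t\frac{d}{dt}E(x(t))=(r+o(1))E(x(t)). \tag{10}$$

Let $\xi$ be the element of $\partial F(x(t))$ of least norm. The differentiable function $t'\mapsto F(x(t'))-\langle\xi,x(t')\rangle$ has a minimum at $t'=t$. Hence

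$$\frac d{dt}E(x(t))=\langle\xi,\dot z\rangle+\langle\xi,w+t\dot w\rangle\le\langle\xi,\dot z\rangle+(1+o(1))\|\xi\|. \tag{11}$$

The velocity $\dot z$ may be unbounded, and this is where polyhedrality is used. Write $\mathcal X=\{y\mid\ell_i(y)\ge0\text{ for all }i\}$ with finitely many affine functions $\ell_i$, and let $z_0=\lim_{t\downarrow0}z(t)$.

- If $\ell_i(z_0)>0$, then $\ell_i$ is positive on a fixed neighborhood of $z_0$.
- If $\ell_i(z_0)=0$, then $\ell_i(z(t))$ is non-negative, monotone, and tends to zero. It is therefore non-decreasing in $t$, so $\ell_i$ does not decrease in the direction $\dot z(t)$.

Consequently, there is $\delta>0$ such that $y=z(t)+\delta\dot z/\|\dot z\|$ belongs to $\mathcal X$ for all small $t$ with $\dot z\ne0$. Since $\langle\xi,y-x(t)\rangle\le F(y)-F(x(t))\le0$, we obtain

$$\langle\xi,\dot z\rangle\le\frac{t\|\dot z\|}{\delta}\|\xi\|=o(1)\|\xi\|.$$

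This also holds when $\dot z=0$. Substituting into (11) and using (10) gives

$$(r+o(1))E(x(t))\le(1+o(1))\,t\,s(x(t)),$$

so $\liminf_{t\downarrow0}\mu(t)\ge r$. □

### 7.5. Proof of Proposition 3

Let $P$ be an $\ell_p$- or Schatten-$p$ norm with $p\in(1,2]$. Ball et al. (1994) show that

$$P\Big(\frac{x+z}2\Big)^2+(p-1)P\Big(\frac{x-z}2\Big)^2\le\frac{P(x)^2+P(z)^2}{2}.$$

Let $g$ lie on the boundary of $B^\circ$, let $z\in K_g$, and suppose that $P(x)=P(z)=1$. Then $P(\frac{x+z}2)\ge1-Q_g(x)/2\ge0$, and therefore $Q_g(x)\ge\frac{p-1}4P(x-z)^2$. Thus $K_g$ is a ray and (C1) holds.

For (i), the function $Q_{(g,g')}$ is the sum of those of $P$ and $P'$, and its zero set is $K_g\times K_{g'}$. Both conditions follow.

In (ii) and (iii), tildes mark the objects of the new norm. For (ii), the Hahn–Banach theorem shows that every element of the new dual ball is $B^Tg$ with $g\in B^\circ$. Then $\tilde Q_{B^Tg}(x)=Q_g(Bx)$, and $\tilde K_{B^Tg}=B^{-1}K_g$ is polyhedral. Hoffman's bound gives $d(x,B^{-1}K_g)=O(d(Bx,K_g))$, so (C1) is inherited.

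For (iii), if $g$ is in the new dual ball, then $B^Tg\in B^\circ$ and $\tilde K_g=BK_{B^Tg}$ is polyhedral. Let $w$ attain the minimum that defines the norm of $x$. Then

$$\tilde Q_g(x)=Q_{B^Tg}(w),\qquad\|w\|=O(\|x\|),\qquad d(x,\tilde K_g)=O(d(w,K_{B^Tg})),$$

which gives (C1). □

### 7.6. Proof of Proposition 4

*Nuclear norm.* Condition (C1) corresponds to Proposition 11 of (Zhou & So, 2017); we give a direct argument. Let $G$ have spectral norm at most one, and consider the positive semidefinite quadratic form

$$q(u,v)=\tfrac12\|u\|^2+\tfrac12\|v\|^2-u^TGv.$$

For a singular value decomposition $X=\sum_i\sigma_iu_iv_i^T$, we have $Q_G(X)=\sum_i\sigma_iq(u_i,v_i)$. The kernel of $q$ is $\{(Uc,Vc)\mid c\in\mathbb R^l\}$, where the $l$ columns of $U$ and $V$ are the singular vectors of $G$ for the singular value $1$. Hence

$$K_G=\{USV^T\mid S\in\mathbb S^l_+\}.$$

In particular, $K_I=\mathbb S^N_+$ is not polyhedral.

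Let $u,v$ be unit vectors, and let $(u',v')$ be the projection of $(u,v)$ onto the kernel of $q$. Then $u'v'^T\in K_G$ and $\|u'\|=\|v'\|\le1$. Thus

$$d(uv^T,K_G)^2\le(\|u-u'\|+\|v-v'\|)^2\le C_G\,q(u,v).$$

Since $d(\cdot,K_G)$ is sublinear, the Cauchy–Schwarz inequality gives $d(X,K_G)^2\le C_G\,P(X)\,Q_G(X)$. This is (C1).

*Spectral norm.* By orthogonal invariance, we may take $G=\mathrm{diag}(\gamma_1,\dots,\gamma_l,0,\dots,0)$ with $\gamma_i>0$ and $\sum_i\gamma_i=1$. Let $P(X)=1$, and let $X'$ be the lower right $(N-l)\times(N-l)$ block of $X$. Then $Z=\mathrm{diag}(I_l,X')\in K_G$, and

$$\|X-Z\|^2\le\sum_{i\le l}\big(\|Xe_i-e_i\|^2+\|X^Te_i-e_i\|^2\big)\le4\sum_{i\le l}(1-X_{ii})\le\frac{4\,Q_G(X)}{\min_i\gamma_i}.$$

So (C1) holds. The face exposed by $e_1e_1^T$ has $\mathrm{diag}(1,O)$ as an extreme point for every orthogonal matrix $O$. It is therefore not a polytope when $N\ge3$.

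*Schatten-$p$ norm with $p\in(2,\infty)$.* This norm is strictly convex, so $G=e_1e_1^T$ has $K_G=\mathbb R_+G$. The matrix $X=G+te_2e_2^T$ satisfies $d(X,K_G)=|t|$ and $Q_G(X)=O(|t|^p)$. Hence (C1) fails. □
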